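# Undecidability of privacy-preserving tracking in the plane with polygonal two-bit sensors

Claude

*Autonomous unpublished manuscript*

*Abstract*—In O'Kane's panda tracking problem, the set of possible locations of a moving target must always contain a privacy disk and fit inside a tracking disk. Zhang and Shell analyzed a one-dimensional version and asked which sensors are appropriate for such a task. We prove that in the obstacle-free plane no algorithm can answer this question. A sensor, here, is a finite polygonal partition of the plane that the robot positions freely and exactly. Fix any rational step length and disk diameters, with the tracking diameter at least an absolute constant times the sum of the other two. Then, for a suitable convex initial set, deciding whether a given four-output sensor admits a successful strategy is $\Sigma^1_1$-complete. In particular, no formula of first-order arithmetic characterizes the adequate sensors, and some solvable instances have no computable strategy. If the target's step is at least the privacy diameter and the number of outputs is unrestricted, it is even undecidable whether a sensor succeeds from every small initial set or from no initial set at all. Two positive results delimit these theorems. The analogous problem on the line is decidable. Among planar sensors with convex preimages, a simple geometric criterion identifies those that can handle every speed and privacy bound.

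## I. INTRODUCTION

For an ordinary estimation task, a finer sensor is never worse than a coarser one, because the robot can disregard what it does not need. This reasoning fails once everything the robot measures may reach an adversary. A sensor can then be inadequate because it reveals too little, because it reveals too much, or because every way of avoiding one fault leads eventually to the other.

O'Kane (2008) captured this situation in a geometric game. A robot follows a panda in the plane while poachers read its data. The panda's possible locations must always fit in a disk of diameter $r_t$, so that the tracking is useful. They must also always include a disk of diameter $r_p$, so that the panda is safe. His robot carries a two-bit sensor that reports a quadrant.

Zhang and Shell (2018) set out to classify the solvable instances, working on the line with adjustable thresholds. They also singled out a more fundamental question, which they left open: which sensors are appropriate for a given problem? They observed that even replacing quadrants by octants has unclear consequences, and they called for properties that identify adequate families of sensors.

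This paper settles the algorithmic form of their question for polygonal sensors. As they do, we let the robot choose its pose freely and exactly. The panda moves at most $\delta/2$ per step.

1) *Adequacy is undecidable with two bits.* For all positive rational $\delta$, $r_p$ and $r_t\ge 10^7(r_p+\delta)$, there is a convex initial polygon for which the set of adequate four-output sensors is $\Sigma^1_1$-complete (Theorem 1). The problem is thus strictly harder than the halting problem.

2) *The initial information is not the cause.* If also $r_p\le\delta/2$, and any finite number of outputs is allowed, no algorithm distinguishes sensors that succeed from every small initial set from sensors that fail for every initial set and every tracking bound (Theorem 2).

3) *Characterizations survive in two settings.* For rigid sensors on the line, adequacy is decidable (Theorem 3). A planar sensor with convex preimages can handle every speed and privacy bound, with some tracking bound, exactly when it has an unbounded edge of a certain kind (Theorem 4). The quadrant and octant sensors both qualify.

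The idea behind the negative results is that privacy lets a sensor dictate how it is used. A thin preimage must never touch the set of possible locations, since the corresponding output would expose the panda. Thin preimages therefore act as walls, and the uncertainty set must fit between them like a key in a socket. We design sockets in which the only safe sensing actions carry out a computation on the shape of the key.

## II. RELATED WORK

The study of what a task demands of a sensor goes back to Donald (1995) and Erdmann (1995), and LaValle (2019) compares sensors through their preimages. Zhang and Shell (2020) compute the sensors that suffice for a finite planning problem, and Zhang and Shell (2021) revisit sensor lattices when less information is preferred. O'Kane and Shell (2015) and Phatak and Shell (2023) study the complexity of filter design and of sensor selection under privacy stipulations. These algorithmic results concern finite models.

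Several lower bounds are known for planning under uncertainty. Erdmann (1984) obtained undecidability using infinite, recursively described environments. Canny and Reif (1987) proved NEXPTIME-hardness for compliant motion among three-dimensional obstacles. Undecidability also holds for partially observable Markov decision processes (Madani et al., 2003), timed control under partial observation (Bouyer et al., 2003), and two-dimensional vector addition games (Niskanen et al., 2016). In those results the environment or the dynamics carries the program. Here the environment is empty, the target is limited only by its speed, and the entire task is fixed in advance.

We borrow three standard ideas. Storing counters in real coordinates and updating them by geometric projections is familiar from ray tracing and hybrid systems (Reif et al., 1994; Asarin et al., 1995). Unbounded nondeterministic choice is known to lead to $\Sigma^1_1$-completeness (Apt and Plotkin, 1986). Theorem 3 adapts the region construction of Alur and Dill (1994). The new step is to make a privacy stipulation force the computation. No result of Zhang and Shell (2018) is used in the proofs.

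## III. FORMULATING THE PLANAR PANDA TRACKING PROBLEM

Let $B$ be the closed unit disk, and write $B(x,r)=x+rB$. A set is *polygonal* if it is a finite Boolean combination of half-planes with rational coefficients. It may contain some of its edges and omit others, like the half-open sensing intervals of Zhang and Shell.

*Target motion model:* In each time-step the panda moves a distance at most $\rho=\delta/2$.

*Sensor model:* A *sensor* is a finite partition of the plane into polygonal sets, called *classes*. They are the preimages of its outputs and need not be connected. At each step the robot translates and rotates the partition, and learns which class contains the panda. A *strategy* chooses this pose as a function of the earlier outputs.

*Information stipulation:* The I-state $\eta_n$ is the set of locations consistent with the first $n$ outputs. The *prior* at step $n$ is $\eta_{n-1}+\rho B$. Every class that meets the prior is a possible output, and $\eta_n$ is the intersection of the prior with the reported class. We require:

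1) *Privacy:* $\eta_n$ contains a closed disk of diameter $r_p$, called a *privacy disk*.
2) *Tracking:* $\eta_n$ lies in a closed disk of diameter $r_t$.

**Definition 1.** A sensor *solves* the problem $(\eta_0,r_p,r_t,\delta)$ if some strategy meets both requirements for all $n\ge0$ and all possible outputs. Such a strategy is *successful*.

A step is *idle* if the prior lies in a single class. A successful strategy cannot idle forever, because the I-state would grow without bound. Throughout, let

$$T=\lceil r_p/\rho\rceil,\qquad g=T\rho,\qquad\text{so that } r_p\le g<r_p+\rho .$$

## IV. UNDECIDABILITY FOR TWO-BIT SENSORS

### A. Roadmap of technical results

A convex I-state called a *key* stores seven numbers in the positions of seven pairs of parallel sides (Lemma 4). The key grows, so the robot must trim it, which it can do only by fitting it into a *socket* of the sensor. The fit constrains the robot's position, and this position determines where the new sides are cut. Seven successive cuts execute one step of a counter machine (Lemmas 5 and 6).

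The panda may also turn out to be in a trimmed-off piece. Such pieces are handled by repeated bisection (Lemma 1), in sockets too narrow for a key. Lemma 8 and the proof of Theorem 1 show that the robot gains nothing by rotating, by choosing another socket, or by cutting at another time.

### B. Basic sensing operations

**Lemma 1.** *Let the I-state contain a privacy disk, and let its bounding box in some orthonormal frame have sides $w_1,w_2$. Suppose the robot repeatedly idles for $T-1$ steps and then splits the prior in two along a midline of its bounding box, alternating between the two directions. Points on the line may go to either side. Then every I-state contains a privacy disk, and the bounding box of every prior has sides at most $w_1+8g$ and $w_2+8g$.*

*Proof:* At a split the prior is $X+gB$, where inductively $X$ contains a privacy disk. The bounding box of $X$ has the same midlines, so $X$ has a point strictly on each side of the cut. The disk of radius $g$ about that point contains a disk of diameter $g\ge r_p$ lying strictly on the same side.

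Side $i$ has length at most $w_i+4g$ when it is first halved. If it has length $s$ at one halving, it has length at most $s/2+4g$ at the next. So it never exceeds $w_i+8g$. ∎

From here through Section V, the parameters are rational and we take $g$ as the unit of length. Thus $T\rho=1$ and $r_p\le1<r_p+\delta$. Put

$$L=10^6,\qquad \sigma=\rho/100,\qquad \omega=\min(\sigma,r_p).$$

Our sensors are assembled from finitely many bounded polygonal sets, the *sockets*, each described in its own coordinates. We translate the sockets far apart and enclose each socket $S$ in a closed polygonal set $\hat S\subset S+B$ whose interior contains the closure of $S$. The union of the sets $\hat S\setminus S$ forms one class, the *moat*, which we make so thin that its area is less than $r_p^2/2$. The points outside every $\hat S$ form the *exterior* and belong to class 0. The robot can always idle by placing the prior in the exterior.

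**Lemma 2.** *Under a successful strategy no prior meets the moat, and a connected prior that meets a socket lies inside it.*

*Proof:* The moat has too little area to contain a privacy disk. If a prior $Y$ avoids it, then $Y\cap S=Y\cap\operatorname{int}\hat S=Y\cap\hat S$ is both open and closed in $Y$. ∎

We also need to control where a class can contain a privacy disk. Let $Z$ be a bounded polygonal set with disjoint polygonal *pads* $Q_1,\dots,Q_\nu\subset Z$ and polygonal *zones* $U_i\supset Q_i$. Assume that for each $x\in Z$ at least two zones contain $B(x,1)$.

To *weave* $Z$ is to divide it into sets $C_1,\dots,C_\nu$ as follows. The pad $Q_i$ belongs to $C_i$. For any other point $x=(x_1,x_2)\in Z$, let $i\equiv\lfloor \nu x_1/\omega\rfloor \pmod\nu$. Put $x$ in $C_i$ if $x\in U_i$, and otherwise use the index of the first zone containing $x$. Then $Q_i\subset C_i\subset U_i$, and each $C_i$ is polygonal.

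**Lemma 3.** *A closed disk of diameter $\omega$ that lies in $Z\cap U_i$ and misses all pads meets $C_i$. Every privacy disk in $C_i$ lies in $Q_i+\omega B$.*

*Proof:* On a closed disk of diameter $\omega$, the integer $\lfloor \nu x_1/\omega\rfloor$ takes every residue. This gives the first claim.

Each point of a privacy disk in $C_i$ lies in a subdisk of diameter $\omega$. That subdisk lies in two zones and misses the pads other than $Q_i$. If it missed $Q_i$ too, it would meet two of the sets $C_1,\dots,C_\nu$. ∎

### C. I-states that store numbers

Define rational unit vectors $a_i=(\alpha_i,\beta_i)$ by

$$a_1=(1,0),\quad a_2=(0,1),\quad a_3=\tfrac1{13}(12,5),\quad a_4=\tfrac15(4,3),$$
$$a_5=\tfrac15(3,4),\quad a_6=\tfrac1{13}(5,12),\quad a_7=\tfrac15(-3,4).$$

Call the fourteen vectors $\pm a_i$ the *normals*. Going counterclockwise from $a_1$ to $-a_1$, the angular gaps $\gamma$ between consecutive normals have

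$$\tan(\gamma/2)=\tfrac15,\ \tfrac18,\ \tfrac17,\ \tfrac18,\ \tfrac15,\ \tfrac13,\ \tfrac12 .$$

The last gap exceeds $53^\circ$, and the others lie between $14^\circ$ and $37^\circ$. Every gap has $\sin\gamma\ge16/65$, and $|\langle a_i,a_{i'}\rangle|\le63/65$ for $i\ne i'$. Let

$$P=\{x: |\langle a_i,x\rangle|\le L\text{ for all } i\}.$$

**Definition 2.** A compact convex set $K$ is a *key* with *offsets* $t_i\in[-1,1]$ and *half-widths* $h_i\in[L+300,L+307]$ if, for $i=1,\dots,7$:

1) $K$ lies in the strip $|\langle a_i,x\rangle-t_i|\le h_i$; and
2) $K$ contains both translates $P+\big(t_i\pm(h_i-L)\big)a_i$.

The projection of a key on $a_i$ is exactly $[t_i-h_i,t_i+h_i]$. Every key contains $P$ and lies in $B(0,1.2L)$.

**Lemma 4.** *Keys have the following properties.*

1) *For any offsets and half-widths in the allowed ranges, the intersection of the seven strips is a key.*
2) *Intersecting a key with a substrip of its $j$th strip, whose offset and half-width are in the allowed ranges, gives a key with these new $j$th parameters.*
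3) *$K+sB$ is a key with half-widths $h_i+s$, provided these are at most $L+307$.*
4) *Let $w$ be a unit vector whose nearest normal is $\pm a_i$, at angle $\varphi$. For every $s\ge0$,*
$$\operatorname{width}(K+sB,w)\ \ge\ 2h_i+2s+\tfrac{L}{10}\sin\varphi. \tag{1}$$

*Proof:* Let $x\in P$, $|e|\le308$ and $i'\neq i$. Then

$$|\langle a_{i'},x+ea_i\rangle|\le L+308\cdot\tfrac{63}{65}<L+299 .$$

So the translates required for index $i$ lie in every allowed strip of any other index, and they clearly lie in their own strip. This proves 1). It also proves 2), since the two new translates for index $j$ lie in the convex hull of the old ones. Part 3) follows from the definition.

For 4), let $\gamma$ be the gap containing $w$, so that $\varphi\le\gamma/2$. Then $1-\cos\varphi=\sin\varphi\tan(\varphi/2)\le\frac12\sin\varphi\tan(\gamma/2)$, and hence

$$\operatorname{width}(P,w)=2L\big(\cos\varphi+\tan(\gamma/2)\sin\varphi\big)\ge 2L+\tfrac L8\sin\varphi .$$

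The two translates of index $i$ add $2(h_i-L)\cos\varphi\ge2(h_i-L)-614\sin\varphi$ to this width. Finally, $sB$ adds $2s$. ∎

### D. Sockets that execute a counter machine

A *machine* has states $0,\dots,N-1$ and three counters $c_4,c_5,c_6\in\mathbb N\cup\{\infty\}$, with $\infty\pm1=\infty$. Each state $q$ carries one operation: $\mathrm{skip}$, $\mathrm{inc}_k$, $\mathrm{dec}_k$, or $\mathrm{guess}_k$. The last assigns to $c_k$ an arbitrary natural number. States are joined by directed edges, each unguarded or guarded by a test $c_k=0$ or $c_k>0$.

In one step the machine performs the operation of its state and then follows an edge whose guard holds. If there is none, it blocks. We require that state 0 carry $\mathrm{skip}$ and that every edge into a $\mathrm{dec}_k$ state be guarded by $c_k>0$. The machine starts in state 0 with all counters equal to $\infty$.

We use two theorems of Kleene (see Rogers, 1967, Ch. 16). Deciding whether a primitive recursive tree of finite sequences of natural numbers has an infinite branch is $\Sigma^1_1$-complete. Moreover, some such tree has infinite branches but no hyperarithmetical one.

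**Lemma 5.** *Deciding whether a machine has an infinite run is $\Sigma^1_1$-hard.*

*Proof:* Given a tree, build a machine that first guesses each counter and decrements it to zero. Two counters then simulate a Turing machine (Minsky, 1967) that holds a node of the tree. To extend the node, the machine guesses the third counter and reads its value by decrementing it. It blocks if the extended sequence is not in the tree. Its infinite runs correspond to infinite branches. ∎

Fix a machine, and put

$$\varepsilon=\frac{\sigma}{100N},\qquad \kappa(q)=\sigma+100\varepsilon q\in[\sigma,2\sigma),\qquad \lambda_k=\frac{\alpha_k\beta_3}{\alpha_3\beta_k}\quad(k=4,5,6).$$

The numbers $\lambda_k$ are $5/9$, $5/16$ and $25/144$. An offset $t_k\in(\varepsilon\lambda_k^{c+1},\varepsilon\lambda_k^{c}]$ *represents* $c_k=c$, and $t_k=0$ represents $c_k=\infty$. Multiplying $t_k$ by $\lambda_k$ therefore increments the counter. Strips 1 and 2 serve as coordinate axes, strip 3 is scratch space, and strip 7 holds the state.

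The strips are trimmed in cyclic order, strip $j$ in *phase* $j$. Let $A_{j,i}\in\{1,\dots,7\}$ be congruent to $j-i$ modulo 7, and set

$$W_{j,i}=L+300+A_{j,i}.$$

A *$(q,j)$-key* is a key with half-widths $W_{j,i}-1$ and with offsets satisfying

$$t_1=t_2=0,\qquad t_3,\dots,t_6\in[0,\varepsilon],\qquad t_7=\kappa(q).$$

Let $K_0$ be the $(0,1)$-key with $t_3=\dots=t_6=0$ given by Lemma 4(1). This convex polygon represents the starting configuration and does not depend on the machine.

There is one *machine socket* of type $(q,j)$ for each state $q$ and each $j\le6$. There is one of type $(q,7)$ for each edge leaving $q$. Each has the form

$$S=\{x:\langle a_i,x\rangle\in J_i+[-W_{j,i},W_{j,i}]\text{ for all }i\}.$$

By default, $J_i=[-10\varepsilon,10\varepsilon]$ for $i\le6$ and $J_7=\kappa(q)+[-10\varepsilon,10\varepsilon]$. The third column of Table I overrides these defaults. In phase 7 we additionally set $J_k=(\lambda_k\varepsilon,\varepsilon]$ if the edge has guard $c_k=0$, and $J_k=[0,\lambda_k\varepsilon]$ if it has guard $c_k>0$.

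| Phase $j$ | Case | Overridden intervals | Position $u$ | New $t_j$ |
|---|---|---|---|---|
| 1, 2 | all | $J_1=J_2=\{0\}$ | $0$ | $0$ |
| 3 | $\mathrm{inc}_k$ | $J_1=J_k=\{0\}$ | $(0,t_k/\beta_k)$ | $\beta_3t_k/\beta_k$ |
| 3 | $\mathrm{dec}_k$ | $J_2=J_k=\{0\}$ | $(t_k/\alpha_k,0)$ | $\alpha_3t_k/\alpha_k$ |
| 3 | otherwise | $J_1=J_2=\{0\}$ | $0$ | $0$ |
| 4, 5, 6 | $\mathrm{inc}_j$ | $J_2=J_3=\{0\}$ | $(t_3/\alpha_3,0)$ | $\alpha_jt_3/\alpha_3$ |
| 4, 5, 6 | $\mathrm{dec}_j$ | $J_1=J_3=\{0\}$ | $(0,t_3/\beta_3)$ | $\beta_jt_3/\beta_3$ |
| 4, 5, 6 | $\mathrm{guess}_j$ | $J_1=\{0\}$, $J_2=[-\varepsilon/\beta_j,0)$ | $(0,y)$, $0<y\le\varepsilon/\beta_j$ | $\beta_jy$ |
| 4, 5, 6 | otherwise | $J_1=J_j=\{0\}$ | $(0,t_j/\beta_j)$ | $t_j$ |
| 7 | edge to $q'$ | $J_1=J_2=\{0\}$ | $0$ | $\kappa(q')$ |

*TABLE I: The sockets of state $q$, by phase and by the operation of $q$. The last two columns are derived in Lemma 6.*

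Every $J_i$ lies in $[-3\sigma,3\sigma]$ and has length at most $\sigma$, and every socket has some $J_i=\{0\}$. The *core* of $S$ is its intersection with the strip

$$|\langle a_j,x\rangle-b|\le L+300,$$

where $b=0$ for $j\le6$ and $b=\kappa(q')$ for an edge to $q'$. The rest of $S$ consists of two *caps*, with outer normals $\pm a_j$.

**Definition 3.** In a *regular move* from a $(q,j)$-key, the robot idles for $T-1$ steps and then places a socket of type $(q,j)$, without rotation, so that it contains the prior. The *result* is the part of the prior in the core.

**Lemma 6.** *Suppose a $(q,1)$-key represents a reachable configuration. Every sequence of seven regular moves, each made from the preceding result, passes through $(q,j)$-keys for $j=2,\dots,7$ and ends in a $(q',1)$-key representing a successor configuration. Every successor can be obtained in this way. In each move the socket's origin is placed at a point $u$ with $|u|\le3\varepsilon$.*

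*Proof:* By Lemma 4(3), the prior in phase $j$ is a key with half-widths $W_{j,i}$. It lies in $u+S$ exactly when

$$t_i-\langle a_i,u\rangle\in J_i\quad\text{for all } i. \tag{2}$$

The intervals in the third column of Table I restrict $u$ to the positions in the fourth. These have $|u|\le 13\varepsilon/5$, so they satisfy all the default conditions in (2). In phase 7, the remaining condition says precisely that the guard holds.

By Lemma 4(2), the result is a key in which $t_j$ has become $\langle a_j,u\rangle+b$ and $h_j$ has become $L+300$. This gives the last column. The half-widths are now $W_{j+1,i}-1$, with phases taken modulo 7.

For $\mathrm{inc}_k$, phases 3 and $k$ together multiply $t_k$ by $\lambda_k$. For $\mathrm{dec}_k$ we have $t_k\le\lambda_k\varepsilon$, and they divide $t_k$ by $\lambda_k$. In both cases $0\le t_3\le\beta_3\varepsilon/\beta_k<\varepsilon$. For $\mathrm{guess}_k$, the new $t_k$ is any number in $(0,\varepsilon]$, and so it represents an arbitrary finite value. The other counters are unchanged. ∎

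For a normal $v$, call $\langle v,x\rangle$ the *height* of $x$ and $\langle v^\perp,x\rangle$ its *lateral coordinate*. Let $\Lambda_v$ be the lateral range of the side of $P$ with outer normal $v$. From the list of gaps, $[-L/8,L/8]\subset\Lambda_v\subset[-L/2,L/2]$ and $|\Lambda_v|>0.26L$.

**Lemma 7.** *Let $S$ be a machine socket of phase $j$, and let $v=\pm a_j$. In the coordinates of $S$:*

1) *Each point of the cap with outer normal $v$ has height in $[L+299,L+308]$ and lateral coordinate within $200$ of $\Lambda_v$.*
2) *Both $S$ and the prior of any regular move in $S$ contain every point whose height is in $[L,L+307-3\sigma]$ and whose lateral coordinate is in $\Lambda_v$, at distance at least $1$ from its ends.*

*Proof:* The height bounds follow from the definitions. Let $w$ be a normal adjacent to $v$, at angle $\gamma$. A point of the cap has $\langle w,x\rangle\le L+308$. Its lateral displacement toward $w$ is therefore at most

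$$(L+299)\tan(\gamma/2)+9/\sin\gamma<L\tan(\gamma/2)+200 .$$

For 2), the prior contains $P+ev-u$ for all $|e|\le307-2\sigma$, where $|u|\le3\varepsilon<\sigma$. The socket contains a key with offsets in the intervals $J_i$, by Lemma 4(1), so it contains $P+ev$ for all $|e|\le307-3\sigma$. ∎

The next lemma restricts all other ways of using a machine socket.

**Lemma 8.** *Let $K$ be a $(q,j)$-key and $m\ge1$ an integer. Suppose $Y=K+m\rho B$ lies in a machine socket, placed with any pose. Then the socket has phase $j$, we have $m\le T$, and the rotation angle differs from $0$ or $\pi$ by an angle $\varphi<0.01^\circ$ satisfying*

$$\tfrac L{10}\sin\varphi\le\Delta,\qquad\text{where }\Delta=2(T-m)\rho. \tag{3}$$

*If $m=T$, the socket is unrotated and has type $(q,j)$.*

*Proof:* Along each rotated normal, $Y$ has width at most $2L+615$. By (1), each rotated normal is within $\arcsin(150/L)<0.01^\circ$ of a normal. Since all gaps exceed $14^\circ$, this correspondence is a bijection that preserves cyclic order and changes each gap by less than $0.02^\circ$. It must send a largest gap to a largest gap. So the rotation is within some angle $\varphi<0.01^\circ$ of $0$ or $\pi$.

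Let $j'$ be the socket's phase. For every $i$, inequality (1) gives

$$2(W_{j,i}-1+m\rho)+\tfrac L{10}\sin\varphi\le2W_{j',i}+|J_i| .$$

Take $i=j$. Since $A_{j,j}=7$ and $2m\rho>\sigma$, we get $A_{j',j}>6$, so $j'=j$. Taking an index with $J_i=\{0\}$ now gives (3), and hence $m\le T$.

If $m=T$, then $\varphi=0$ and the socket occupies $u\pm S$ for some $u$. Containment means that $\pm(t_i-\langle a_i,u\rangle)\in J_i$ for all $i$. Indices 1 and 2 give $|u|\le15\varepsilon$. If the socket belongs to state $\tilde q$, index 7 gives $|\pm\kappa(q)-\kappa(\tilde q)|\le25\varepsilon$. This forces the plus sign and $\tilde q=q$. ∎

### E. Main result

**Theorem 1.** *(Undecidability with two bits) Let $\delta,r_p,r_t$ be positive rationals with $r_t\ge10^7(r_p+\delta)$. There is a convex polygon $\eta_0$, depending only on $\delta$ and $r_p$, such that the set of four-class sensors that solve $(\eta_0,r_p,r_t,\delta)$ is $\Sigma^1_1$-complete.*

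*Proof:* Take $\eta_0=K_0$, and note that $r_t\ge10L$ in our units.

*Membership.* A strategy is a countable family of poses, so it is coded by one real number. For a fixed finite output sequence, the statement that the I-state is empty or meets both requirements is a first-order statement over the reals about finitely many poses. Effective quantifier elimination (Tarski, 1951) turns it into a Boolean combination of polynomial inequalities. Success is therefore an arithmetical property of the code, and the existence of a successful strategy is $\Sigma^1_1$.

*The sensor.* Given a machine, use its machine sockets together with fourteen *bisecting sockets*. For each $i$, two of the latter are closed rectangles of length $3L$ along $a_i$ and width $3L/2$. One is halved lengthwise and the other crosswise, and the halves belong to classes 1 and 2. The cores and the exterior form class 0, and the moat is class 3.

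In a machine socket $S$ of phase $j$, weave the union of the two caps into classes 1 and 2. Both zones are the whole plane. With $W=L+307$, the two pads are

$$\{x\in S:\ |\langle a_j^\perp,x\rangle|\le1,\ \ \pm\langle a_j,x\rangle\ge W-r_p-\rho/4\}.$$

This sensor is computable from the machine. By Lemma 5, it suffices to show that it solves the problem exactly when the machine has an infinite run.

*An infinite run gives a strategy.* While the output is 0, the robot follows the run by regular moves, as Lemma 6 permits. Since $3\sigma<\rho/4$, Lemma 7(2) shows that the prior at each cut contains a privacy disk in each pad. So outputs 1 and 2 also preserve privacy.

After either of these outputs the I-state lies in the two caps. By Lemma 7(1), its bounding box aligned with $a_j$ is at most $(2L+616)\times(L+400)$. The robot then follows Lemma 1 forever, and all its priors fit in the bisecting sockets for $a_j$. Every I-state of this strategy lies in a disk of diameter $4L$.

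*A strategy gives an infinite run.* Consider a successful strategy, for any finite tracking bound, at a moment when the I-state is a $(q,j)$-key $K$. We show that it makes a regular move.

At the first non-idle step the prior is $Y=K+m\rho B$ for some $m\ge1$. It meets a class other than 0, so by Lemma 2 it lies in a socket. All its widths are at least $2L$, so this is a machine socket and Lemma 8 applies. It remains to exclude $m<T$.

Use the socket's coordinates. The prior meets class 1 or class 2, so by Lemma 3 it contains a privacy disk within $\omega$ of one of the pads. Measure height toward that pad. The center of this disk has height at least $L+305$. The prior also contains a disk of radius $L$, whose center has height at most $308$. By convexity, $Y$ contains a disk of diameter $\omega$ centered at height $L+303$. This disk lies in a cap and misses both pads. Hence $Y$ meets both woven classes, and it contains a privacy disk within $\omega$ of each pad.

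The outermost points of those two disks differ in height by at least $2(W-\rho/4-\omega)\ge2W-\rho$. They differ laterally by at most 3. On the other hand, $Y$ has width exactly $2W-\Delta$ along its own $j$th normal, whose line makes angle $\varphi$ with the height axis. Therefore

$$2W-\Delta\ge(2W-\rho)\cos\varphi-3\sin\varphi .$$

By (3), $\sin\varphi\le10\Delta/L\le20/L$. Using $1-\cos\varphi\le\sin^2\varphi$, we obtain

$$\Delta\le\rho+(2W\sin\varphi+3)\sin\varphi\le\rho+440\Delta/L .$$

So $\Delta<2\rho$. Since $\Delta$ is a nonnegative integer multiple of $2\rho$, it is zero. Thus $m=T$ and the move is regular.

Output 0 is possible at this step, and it makes the result of the move the next I-state. Starting from $K_0$ and repeating the argument, we get an infinite sequence of regular moves. By Lemma 6 it describes an infinite run. ∎

### F. Interpretation and further observations

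In these instances each requirement alone is easy to meet. Privacy holds if the robot idles forever. For tracking alone, lay a lengthwise bisecting socket for $a_2$ over the leftmost $3L/2$ of the first prior. Each resulting piece has horizontal width less than $L$, and bisection keeps it bounded from then on. The difficulty lies in meeting both requirements together.

The successful strategies above never rotate the sensor, so hardness also holds for a robot with fixed heading. The construction has several further consequences.

**Corollary 1.** *Let $\delta,r_p,r_t$ be as in Theorem 1.*

1) *There is a single four-class sensor for which deciding solvability from a given rational convex polygon $\eta_0$ is $\Sigma^1_1$-complete.*
2) *Some four-class sensor solves $(K_0,r_p,r_t,\delta)$, but by no computable, or even hyperarithmetical, strategy.*
3) *Some four-class sensor can meet both requirements from $K_0$ for any prescribed finite time, but not forever.*
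4) *If $r_p\le\delta/2$, Theorem 1 also holds for three-class sensors, and for sensors with any finite number of classes, all convex.*

*Proof:* For 1), use one machine that reads a description of the tree from $c_4$, and supply the input $c$ through the initial offset $t_4=\varepsilon\lambda_4^c$. For 2), use Kleene's tree with no hyperarithmetical branch. The run extracted from a successful strategy is arithmetical in that strategy. For 3), use a machine that guesses a number, counts it down, and blocks.

For 4) we have $T=1$, so Lemma 8 alone forces regular moves and weaving is unnecessary. To obtain three classes, put all caps in class 1 and label the halves of each bisecting socket 0 and 1.

To obtain convex classes, give each core, cap and half-rectangle its own class. Replace the moat and exterior as follows. Take a box containing the closures of all sockets in its interior, and cut the rest of the box into convex polygonal sets of area less than $r_p^2/2$. Cut the regions directly left and right of the box into half-strips narrower than $r_p$. Add the two half-planes above and below the box. Outside the sockets, only these half-planes contain privacy disks. Hence a connected prior that is split without violating privacy still lies in one socket, and the proof goes through as before. ∎

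Zhang and Shell find losing I-states by propagating failure backward through finitely many steps. Part 3) shows that for general planar sensors, such a procedure can miss losing I-states even when every finite number of steps is considered.

## V. REMOVING THE DEPENDENCE ON THE INITIAL I-STATE

The sensor of Theorem 1 works from sufficiently small initial I-states that satisfy privacy, because they fit in the bisecting sockets. One might therefore hope to decide whether a sensor works from *some* initial I-state, which is the distinction between over-constrained problems and the others in Zhang and Shell (2018). We now exclude this too, by forcing every strategy to risk restarting the machine.

In this section $r_p\le\delta/2$, so $T=\rho=1$. Call a set *small* if it contains a privacy disk and has diameter at most $500\delta=1000$.

### A. Regions that must be sensed all at once

A *patch* is a bounded polygonal set $Z$ with finitely many rational *sites*, such that:

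1) sites are at least 4 apart, and $B(z,3)\subset Z$ for every site $z$;
2) every point of $Z$ is within 240 of two sites; and
3) the graph joining sites at distance at most 240 is connected.

We weave a patch using axis-parallel squares centered at the sites, of side 1 for the pads and side 500 for the zones. Each resulting set $C_z$ is a class of its own, of diameter less than 1000.

**Lemma 9.** *Under a successful strategy, a prior that meets a patch comes within distance $1$ of every site of that patch.*

*Proof:* Suppose the prior $Y$ meets $C_z$. By privacy and Lemma 3, it has a point within $1/\sqrt2+\omega<1$ of $z$. Every prior is a union of disks of radius 1, so this point lies in such a disk $E\subset Y\cap B(z,3)$.

The disk $E$ misses the other pads and extends horizontally at least $1/2$ beyond the pad of $z$. It therefore contains a disk of diameter $\omega$ that misses all pads. This disk lies in the zone of every neighbor $z'$ of $z$, so $Y$ meets $C_{z'}$ by Lemma 3. The claim follows from connectivity. ∎

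Each cap, with outer normal $v$, is made into a patch. Its sites have height $L+303.5$, and their lateral coordinates are the multiples of 4 in $\Lambda_v$ at distance at least 4 from its ends. Lemma 7 verifies the three conditions and shows that the prior of a regular move contains all the pads. The extreme sites are more than $L/4$ apart.

### B. Sockets that restart the machine

Let $R=2L$, and fix a rational convex polygon $D$ with $(R+1)B\subset D\subset(R+2)B$. For each set $F$ with $0\in F\subset\mathbb Z^2\cap B(0,1001)$, define a *restart socket* $S_F=F+D$. Its core is $K_0$. The remainder $Z_F=S_F\setminus K_0$ has as its sites the points $z\in4\mathbb Z^2$ with

$$B(z,3)\subset\big(F+(R-1)B\big)\setminus K_0 . \tag{4}$$

**Lemma 10.** *The set $Z_F$ is a patch, and each of its points is within $26$ of two sites.*

*Proof:* Let $x\in Z_F$. If $|x|\ge1.5L$, choose $f\in F$ with $x\in f+D$ and move $x$ a distance 20 toward $f$. Otherwise move $x$ a distance 20 directly away from its nearest point of $K_0$. In both cases the new point $x'$ has $B(x',17)$ inside the right side of (4). The corners of a cell of $4\mathbb Z^2$ containing $x'$ are therefore sites, and they are within 26 of $x$.

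Every point of $Z_F$ is joined to the circle $|x|=1.5L$ by a radial segment in $Z_F$. So $Z_F$ is connected. Since it is covered by the open disks of radius 27 about the sites, the site graph is connected. ∎

**Theorem 2.** *(Independence of the initial I-state) Let $\delta,r_p,r_t$ be positive rationals with $r_p\le\delta/2$ and $r_t\ge10^7(r_p+\delta)$. From any machine one can compute a sensor, whose number of classes depends on the machine, with the following properties.*

1) *If the machine has an infinite run, the sensor solves $(\eta_0,r_p,r_t,\delta)$ for every small $\eta_0$.*
2) *Otherwise it solves $(\eta_0,r_p,r_t',\delta)$ for no set $\eta_0$ and no finite $r_t'$.*

*In particular, it is $\Sigma^1_1$-hard to decide whether a sensor succeeds from some initial I-state.*

*Proof:* Use the machine sockets and all restart sockets. The cores and the exterior form class 0. The other classes are the moat and the woven classes of the patches.

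For 1), let $X$ be a small I-state, and choose the origin in $X$. Put $F=\mathbb Z^2\cap(X+B)$. The robot idles for $R-1$ steps. The next prior $Y=X+RB$ satisfies

$$F+(R-1)B\subset Y\subset F+(R+1)B\subset S_F .$$

The robot uses $S_F$. Since $Y$ contains $K_0$ and all the pads, the next I-state is either $K_0$ or small. From $K_0$ the robot follows the infinite run by regular moves. Any output other than 0 again gives a small I-state, and the procedure starts over. All I-states lie in disks of diameter $5L$.

For 2), suppose a strategy succeeds for some $\eta_0$ and $r_t'$. Its first non-idle prior meets a woven class, so some output gives a small I-state $X$. At the next non-idle step the prior is $Y=X+mB$ for some $m\ge1$. For any $x_0\in X$,

$$B(x_0,m)\subset Y\subset B(x_0,m+1000).$$

This prior meets a patch, so by Lemma 9 it comes within 1 of all its sites. Some two of these sites are more than $L/4$ apart. Hence $m>1000$ and $Y$ is connected. By Lemma 2 it lies in one socket, whose coordinates we now use.

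Suppose the patch is a cap. Then $m\le L+308$, and $x_0$ has height at most $L+308-m$. A point of $Y$ within 1 of a site is at least $m-6$ higher than $x_0$. Its lateral distance from $x_0$ is therefore at most

$$\sqrt{(m+1000)^2-(m-6)^2}<L/20 .$$

This contradicts the distance between the extreme sites.

So the socket is a restart socket. By Lemmas 9 and 10, every point of the circle $|x|=R$ is within 27 of $Y$. Hence $B(0,R)\subset B(x_0,m+1027)$, which gives

$$K_0\subset B(0,R-1027)\subset B(x_0,m)\subset Y .$$

Output 0 is therefore possible, and it makes the I-state exactly $K_0$. Keep these coordinates from now on.

From any $(q,j)$-key $K$, the next non-idle prior $Y=K+mB$ meets a patch and lies in a socket. In a restart socket, $Y$ would lie in $B(0,R+1003)$ and come within 27 of every point of the circle $|x|=R$. Its widths would then differ by less than 3000. But (1), applied in the middle of a largest gap, where $\sin\varphi=1/\sqrt5$, shows that one width of $Y$ exceeds its width along $a_1$ by more than $L/25$.

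Thus $Y$ lies in a machine socket. Since $T=1$, Lemma 8 shows that the move is regular. Taking output 0 at each such move yields an infinite run, by Lemma 6. ∎

## VI. WHERE CHARACTERIZATION REMAINS POSSIBLE

### A. Rigid sensors on the line

A sensor on the line is a finite partition whose classes are finite unions of intervals with rational endpoints. The robot may translate and reflect it. The requirements are as before, with intervals in place of disks.

**Theorem 3.** *On the line, it is decidable whether a given sensor solves a given problem with rational parameters, where $\eta_0$ is a finite union of intervals with rational endpoints.*

*Proof:* Rescale so that $\rho$, $r_p$, $r_t$ and all given endpoints are integers. Let $G$ be the group of increasing homeomorphisms $\phi$ of $\mathbb R$ with $\phi(x+1)=\phi(x)+1$. Each $\phi\in G$ preserves both requirements and commutes with adding $[-\rho,\rho]$. It also maps each placed class $u\pm C$ to $\phi(u)\pm C$. So $G$ acts by symmetries of the game.

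If an I-state meets the tracking requirement, its prior has at most $(r_t+\delta)/\delta$ components. Hence the admissible I-states that can occur have a bounded number of endpoints $e_i$. Define the *type* of such a state by recording the signs of $e_i-e_{i'}-z$ for all integers $|z|\le r_t+1$, together with which endpoints and intervening intervals belong to it. There are finitely many types. Two states of the same type are related by an element of $G$, obtained by extending $e_i+z\mapsto e_i'+z$ piecewise linearly.

For a given state and orientation, the types of the successors depend only on the position of $u$ relative to the discrete set $\{e_i\}+\mathbb Z$. All sufficiently distant $u$ give the same idle step. Finitely many rational poses therefore exhibit all moves from a rational representative. The problem reduces to a computable finite safety game on types, which is solved by repeatedly deleting losing positions. ∎

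### B. Convex sensors that suffice for every panda

Corollary 1(4) shows that adequacy for one given problem is undecidable even when all classes are convex. Adequacy for all speeds and privacy bounds behaves differently.

Call a class *wide* if it contains arbitrarily large disks. A *clean edge* is a ray that lies in the union of two wide classes and on the boundary of both.

**Theorem 4.** *For a planar sensor with convex classes, the following are equivalent.*

1) *For all $\delta,r_p>0$ and every bounded $\eta_0$ containing a privacy disk, the sensor solves $(\eta_0,r_p,r_t,\delta)$ for some $r_t$.*
2) *The sensor has a clean edge.*

*When they hold, $r_t=13\operatorname{diam}\eta_0+6\delta$ suffices.*

*Proof:* Let $e$ be a clean edge between $C$ and $C'$. The closure of $C$ is a finite intersection of half-planes, each containing $e$. Those whose boundaries are not parallel to $e$ contain any given disk centered far enough along $e$. The parallel ones all face the same way, since $C$ is wide, and the tightest is bounded by the line of $e$. The same holds for $C'$.

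So arbitrarily large disks centered on $e$ are split by a diameter between $C$ and $C'$. The robot can therefore cut any bounded prior along any line, and it can idle inside $C$. Lemma 1 applies, and $\sqrt2(\operatorname{diam}\eta_0+8g)\le13\operatorname{diam}\eta_0+6\delta$.

Conversely, assume 1). Form the arrangement of the lines describing the sensor together with the coordinate axes. Each open face and each open edge lies in one class. Choose $d$ so large that only wide classes contain a disk of diameter $d$, and that all vertices lie in a disk $D_0$ of diameter $d/5$. Take $r_p=\delta=d$, and let $\eta_0$ be a privacy disk.

The first non-idle prior of a successful strategy is a disk $Y$. It meets only wide classes, and it contains privacy disks in two of them. Call one of these classes $C$. Sliding one privacy disk toward the other gives a disk $E\subset Y$ of diameter $d$ whose center $z$ is on $\partial C$. Since $C$ is convex and unbounded, the circle of radius $d/4$ about $z$ also meets $\partial C$. Hence some point $z'\in\partial C\cap\operatorname{int}E$ lies outside $D_0$. It lies on an unbounded edge $e$ of the arrangement.

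The edge $e$ and its two adjacent faces meet $E$, so they lie in wide classes. A wide convex class lies in the closure of its interior. Therefore $C$ contains one of the two faces, and by convexity it cannot contain both. For the same reason, the class containing $e$ contains one of the two faces. So $e$ is a clean edge. ∎

Every sensor that divides the plane into at least two convex sectors of positive angle satisfies Theorem 4. In particular, the octant sensor discussed by Zhang and Shell is adequate whenever the tracking bound is as large as the theorem requires.

## VII. CONCLUSION AND FUTURE WORK

For rigid polygonal sensors, the question of which sensors suffice for a given privacy-preserving tracking problem is decidable on the line and $\Sigma^1_1$-complete in the plane. Two bits per reading are enough for hardness, whatever the speed and privacy bound, once the tracking bound is large enough by a constant factor. For sufficiently fast targets and sensors with more outputs, hardness persists even if the initial information and the tracking bound may be chosen freely. Any effective general theory must therefore restrict the sensors or change the question, as Theorem 4 does.

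The hard sensors are specially designed, and the constant $10^7$ has not been optimized. Our results do not determine the exact feasible parameters for O'Kane's quadrant sensor, and they leave one-bit sensors open. The reductions also rely on exact placement and noiseless readings. It remains to be seen whether a fixed positive error in the robot's pose restores decidability.
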